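\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{xcolor}
\usepackage{mdframed}
\usepackage[colorlinks,linkcolor=red!50!black,citecolor=green!40!black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{mainresult}{Main Result}

\newcommand{\bp}{\bm{p}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bqbar}{\bar{\bm{q}}}
\newcommand{\val}[1]{\textnormal{\textsf{val}}(#1)}
\newcommand{\OPT}{\textnormal{\textsf{OPT}}}
\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\istar}{i^{\star}}
\newcommand{\rstar}{r^{\star}}
\newcommand{\fpa}{\textnormal{\texttt{FixedPriceAuction}}}
\newcommand{\mech}{\textnormal{\texttt{MarkupMechanism}}}

\title{A Simple Analysis of Truthful Combinatorial Auctions\\
with Submodular and Subadditive Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}

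\begin{document}
\maketitle

\begin{abstract}
A basic question in Algorithmic Mechanism Design is how much welfare an efficient truthful mechanism can guarantee when $m$ items are sold to submodular bidders. With value and demand queries, Assadi and Singla~[FOCS'19] obtained an $O((\log\log m)^3)$-approximation, even for XOS bidders. Assadi, Kesselheim, and Singla~[SODA'21] simplified and strengthened this result by running a binary search on the price of each item.

\smallskip

We give a self-contained, one-page analysis of the binary search that needs no ``correct'' prices to compare with. It proves the theorem of Assadi and Singla in a stronger form: a universally truthful mechanism with one value or demand query per bidder achieves an $O((\log\log m)^2)$-approximation in expectation for all monotone \emph{subadditive} bidders. The best earlier ratio we know of for this class is $O((\log\log m)^3)$. For XOS bidders, a small change to the search gives $O(\log\log m)$, which recovers the offline case of a recent theorem of Rubinstein and Singla.
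\end{abstract}

\section{Introduction}\label{sec:intro}

A combinatorial auction divides $m$ items among $n$ bidders, where bidder $i$ privately values each bundle $S$ at $v_i(S)$. The seller looks for an allocation $A=(A_1,\ldots,A_n)$ with large \emph{welfare} $\val{A}:=\sum_i v_i(A_i)$. She should find it in polynomial time using value and demand queries, and she should charge payments that make honest answers optimal for every bidder. A randomized mechanism that has the latter property for every outcome of its coins is \emph{universally truthful} (Section~\ref{sec:prelim} has the definitions).

If incentives are ignored, a constant fraction of the optimal welfare can be found efficiently for submodular bidders, and also for the larger classes of XOS and subadditive bidders~\cite{LLN06,Feige06}. One is thus led to ask:
\begin{quote}
\emph{How much welfare must an efficient mechanism give up in order to be truthful?}
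\end{quote}

For submodular and XOS bidders, the ratio went from $O(\sqrt m)$~\cite{DNS05} to $O(\log^2 m)$~\cite{DNS06}, $O(\log m\log\log m)$~\cite{Dob07}, $O(\log m)$~\cite{KV12}, and $O(\sqrt{\log m})$~\cite{Dob16}. Assadi and Singla~\cite{AS19} then gave a universally truthful $O((\log\log m)^3)$-approximation with polynomially many value and demand queries. The simplest proof of their theorem that we know is due to Assadi, Kesselheim, and Singla~\cite{AKS21}; it gives $O((\log\log m)^2)$ for XOS bidders and $O((\log\log m)^3)$ for subadditive bidders. Recently, Rubinstein and Singla~\cite{RS26} reached $O(\log\log m)$ for XOS bidders by means of regret minimization.

\paragraph{Our Result.} We give a simpler proof of the theorem of~\cite{AS19}, which also yields a stronger statement.

\begin{mdframed}[backgroundcolor=gray!15,hidealllines=true]
\begin{mainresult}
For monotone subadditive bidders, and in particular for submodular and XOS bidders, there is a universally truthful polynomial-time mechanism that asks each bidder one value or demand query and approximates the optimal welfare within $O((\log\log m)^2)$ in expectation.
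\end{mainresult}
\end{mdframed}

The whole proof is in Sections~\ref{sec:mech} and~\ref{sec:analysis}, and it invokes no earlier result. To our knowledge the ratio is new for subadditive bidders. Section~\ref{sec:xos}, which is not needed for the Main Result, changes the price update and obtains the $O(\log\log m)$ ratio of~\cite{RS26} for XOS bidders from the same argument.

\paragraph{Our Techniques.} The proofs in~\cite{AS19,AKS21,RS26} extract a vector of ``correct'' item prices from an optimal allocation and measure the prices of the mechanism against it. The mechanism need not find these prices, so the proofs have to account for the ways in which it can miss them.

We use no such vector. A binary search on the price of an item ends with two facts in hand: the item was \emph{sold} at some price $q$ (or $q$ is negligible), and it was \emph{left unsold} at price $2q$. The first fact pays for $q$ out of revenue. The second shows that a bidder who was absent could have bought the item for $2q$. These facts bound the optimum whatever $q$ turns out to be.

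This observation and the update rule of Section~\ref{sec:xos} are our contribution; the other ingredients are known. Our main mechanism is the binary-search mechanism of~\cite{AKS21}, in a different parametrization and with its preprocessing step built in. From that paper we also take the ideas of conditioning on the top bidder being sampled, of comparing with an execution that omits one bidder, and of adding up the rounds by subadditivity. Trial auctions as a test of prices come from~\cite{Dob16}, and their iteration from~\cite{AS19}. Splitting welfare into utility and revenue is standard~\cite{FGL15}, and bounding the optimum through the final prices of a mechanism is familiar from ascending-price mechanisms~\cite{BGN03,KV12}.

\paragraph{Further related work.} With polynomially many value queries alone, universally truthful mechanisms lose a polynomial factor even for submodular bidders~\cite{Dob11}. With arbitrary polynomial communication, truthful mechanisms for XOS bidders are known to be strictly weaker than algorithms~\cite{AKSW20}. The results of~\cite{RS26} also cover online arrivals and prophet inequalities with samples, which we do not consider.

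\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} The bidders are $N=[n]$ and the items form a set $M$ of size $m\geq 4$ (add worthless items if necessary). For a price vector $\bp$ and a bundle $S$, let $\bp(S):=\sum_{j\in S}p_j$. Logarithms are in base two.

\subsection{Valuation Functions and Truthfulness}

All valuations are monotone and have $v(\emptyset)=0$. A valuation $v$ is \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all bundles $S,T$, and \emph{submodular} if this remains true after adding $v(S\cap T)$ to the left side. It is \emph{XOS} if it is the pointwise maximum of finitely many nonnegative additive functions, called its \emph{clauses}. Directly from these definitions, submodular and XOS valuations are subadditive.

A \emph{value query} names a bundle $S$ and returns $v(S)$. A \emph{demand query} names prices $\bp$ and returns a bundle that maximizes the \emph{utility} $v(S)-\bp(S)$, with ties broken by any fixed rule. As usual, an item is withheld from a demand query by giving it infinite price.

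A deterministic mechanism is \emph{truthful} if no bidder can increase her value minus her payment by misreporting, whatever the others report. A \emph{universally truthful} mechanism is a probability distribution over such mechanisms.

\subsection{A Fixed-Price Auction}

In $\fpa(N',M,\bp)$, the bidders of $N'\subseteq N$ are approached in increasing order of index. Each one answers a demand query at prices $\bp$ on the items that are still unsold, receives that bundle, and pays its price. Since the empty bundle is always an option, all utilities are nonnegative. In particular, an item priced above $\max_i v_i(M)$ is never sold.

\section{The High-Level Overview}\label{sec:overview}

A random half of the bidders supplies a scale $\psi$, their highest value for $M$. The other bidders are spread at random over $\beta=O(\log\log m)$ trial auctions, each of which starts with all the items. Every item begins with a \emph{base price} of $\psi/m$. In each trial it is offered at a markup over its base price, and if it sells, the sale price becomes the new base price. The markups are $\ldots,256,16,4,2$, so this is a binary search on the logarithm of the price. At the end, one auction is chosen at random to be the real one.

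Let $\bq$ be the final base prices, and let $O_i$ be the optimal bundle of a bidder $i$ who took part in no trial. Each item $j\in O_i$ was left unsold at price $2q_j$ in some trial. By subadditivity, the utilities that $i$ would have obtained by joining the various trials add up to at least $v_i(O_i)-2\bq(O_i)$. She does join each trial with probability $1/(2\beta)$, and the term $\bq(O_i)$ is covered by revenue.

\paragraph{Comparison to Assadi, Kesselheim, and Singla~\cite{AKS21}.} Their analysis first obtains target prices for each optimal bundle from a lemma of D\"utting, Kesselheim, and Lucier~\cite{DKL20} (for XOS bidders, a clause suffices). It then rounds the targets to the search grid. Next it classifies the items by whether the search ends at, above, or below the target, and by the round of the first wrong turn. Finally it bounds revenue and utility class by class. Our analysis has no targets, no rounding, and no wrong turns; the three-line proof of Lemma~\ref{lem:double} takes their place. The targets are also what costs~\cite{AKS21} a third factor of $\log\log m$ for subadditive bidders.

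\section{The Main Mechanism}\label{sec:mech}

\paragraph{Parameters.} Let $\beta:=1+\lceil\log\log(2m)\rceil$, and let $\gamma_t:=2^{2^{\beta-t}}$ be the \emph{markup} of round $t\in[\beta]$. By the choice of $\beta$ and the identity $2^k=1+(2^{k-1}+\cdots+2+1)$,
\begin{equation}\label{eq:markups}
\gamma_1\ge 2m \qquad\text{and}\qquad \gamma_t=2\prod_{s=t+1}^{\beta}\gamma_s\quad\text{for all } t\in[\beta].
\end{equation}

\begin{mdframed}
\underline{$\mech(N,M)$}
\begin{enumerate}
\item Give each bidder $i$ an independent label $r_i$, equal to $0$ with probability $1/2$ and otherwise uniform in $[\beta]$. Let $N_t:=\{i: r_i=t\}$.
\item Round $0$: run a sealed-bid second-price auction for the bundle $M$ among $N_0$. Let $A^{(0)}$ be its allocation and $\psi$ its highest bid (zero if $N_0=\emptyset$). Set the base price $b_j:=\psi/m$ for every item $j$.
\item Rounds $t=1,\ldots,\beta$: let $A^{(t)}:=\fpa(N_t,M,\gamma_t\cdot\bb)$. Then update $b_j\leftarrow\gamma_t\cdot b_j$ for every item $j$ sold in this round.
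\item Draw $\rstar$ uniformly from $\{0,\ldots,\beta\}$. Carry out the allocation and the payments of round $\rstar$, and discard all other rounds.
\end{enumerate}
\end{mdframed}

\begin{theorem}\label{thm:main}
For monotone subadditive bidders, $\mech$ is universally truthful, runs in polynomial time, and asks each bidder one value or demand query. Its expected welfare is at least $\OPT/(4(\beta+1)^2)$, where $\OPT$ is the optimal welfare. It is therefore an $O((\log\log m)^2)$-approximation.
\end{theorem}

To check truthfulness, fix the labels and $\rstar$. A bidder outside $N_{\rstar}$ receives nothing and pays nothing, whatever she reports. If $\rstar=0$, the remaining bidders face a second-price auction. If $\rstar\ge1$, each of them chooses a bundle from items and prices that were determined before her only query. In all cases an honest answer is optimal.

Each bidder in $N_0$ answers the value query $v_i(M)$, every other bidder answers one demand query, and the markups have $O(\log m)$ bits. It remains to bound the welfare.

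\section{The Analysis of Main Mechanism}\label{sec:analysis}

\paragraph{Notation.} Fix an optimal allocation $(O_1,\ldots,O_n)$; we may assume $\OPT>0$. Fix also a bidder $\istar$ who maximizes $v_i(M)$. \emph{Throughout this section we condition on $r_{\istar}=0$.} This event has probability $1/2$, is independent of the other labels and of $\rstar$, and implies that $\psi=v_{\istar}(M)>0$.

Let $\bq$ be the vector of base prices after the last round. Let $u_i\geq 0$ be the utility of bidder $i$ in her fixed-price auction, whether or not that round is carried out, with $u_i:=0$ for $i\in N_0$. Finally, let $W:=\sum_{t\geq 0}\val{A^{(t)}}$ be the total welfare of all rounds.

The quantity $W$ is the sum of $\psi$, the utilities $u_i$, and the prices of all sales in the fixed-price auctions. Each $q_j$ is either $\psi/m$ or the price of a sale of item $j$. Hence
\begin{equation}\label{eq:welfare}
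W\ \ge\ \psi \qquad\text{and}\qquad W\ \ge\ \sum_{i\in N}u_i+\bq(M).
\end{equation}

\paragraph{Unsold-At-Double Lemma.} We need only one more fact about the prices.

\begin{mdframed}[backgroundcolor=gray!10]
\begin{lemma}[\textbf{Unsold-At-Double Lemma}]\label{lem:double}
For every item $j$, there is a round $t\in[\beta]$ in which $j$ has price $2q_j$ and is not sold.
\end{lemma}
\end{mdframed}

\begin{proof}
Item $j$ is not sold in round $1$, where its price is at least $2\psi$. Let $t$ be the last round in which it is not sold, and let $b$ be its base price in that round. It is sold in all later rounds, so $q_j=b\prod_{s>t}\gamma_s$. By Eq~\eqref{eq:markups}, its price in round $t$ is $\gamma_t b=2q_j$.
\end{proof}

This lets us charge the optimal value of a bidder to the two terms in the second bound of Eq~\eqref{eq:welfare}.

\begin{lemma}\label{lem:bidder}
For every bidder $i\ne\istar$, we have $v_i(O_i)\le 2\beta\cdot\expect{u_i}+4\cdot\expect{\bq(O_i)}$.
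\end{lemma}

\begin{proof}
It suffices to prove this with all labels except $r_i$ fixed. Consider first the execution with $r_i=0$, and let $\bqbar$ be its final base prices. This execution has probability $1/2$, so $\bqbar(O_i)\le 2\cdot\expect{\bq(O_i)}$. By Lemma~\ref{lem:double}, we can partition $O_i$ into $S_1,\ldots,S_\beta$ so that, in this execution, every $j\in S_t$ is left unsold in round $t$ at price $2\bar q_j$.

Now change $r_i$ to some $t\ge1$. Since $\istar\in N_0$, the value of $\psi$ stays the same, and so the fixed-price auctions proceed exactly as before until the turn of $i$ in round $t$. At that moment all of $S_t$ is available to her at the same prices. Therefore
\begin{equation}\label{eq:deviation}
u_i\ \ge\ v_i(S_t)-2\bqbar(S_t)\qquad\text{when } r_i=t.
\end{equation}
Each label $t\in[\beta]$ has probability $1/(2\beta)$. Summing over $t$ and using subadditivity,
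\[
2\beta\cdot\expect{u_i}\ \ge\ \sum_{t=1}^{\beta}\bigl(v_i(S_t)-2\bqbar(S_t)\bigr)\ \ge\ v_i(O_i)-2\bqbar(O_i)\ \ge\ v_i(O_i)-4\cdot\expect{\bq(O_i)}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} -- Approximation Ratio]
Add $v_{\istar}(O_{\istar})\le\psi$ to the bounds of Lemma~\ref{lem:bidder} for all $i\ne\istar$. The bundles $O_i$ are disjoint and $2\beta\ge4$, so Eq~\eqref{eq:welfare} gives
\[
\OPT\ \le\ \psi+2\beta\cdot\mathbb{E}\Bigl[\,\sum_{i\in N}u_i+\bq(M)\Bigr]\ \le\ (2\beta+1)\cdot\expect{W}.
\]
The round that is carried out has expected welfare $\expect{W}/(\beta+1)$. Removing the conditioning on $r_{\istar}=0$ loses at most a factor of two. The expected welfare of the mechanism is thus at least
\[
\frac{\OPT}{2(\beta+1)(2\beta+1)}\ \ge\ \frac{\OPT}{4(\beta+1)^2}. \qedhere
\]
\end{proof}

This proves the Main Result, and with it the theorem of~\cite{AS19}.

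\section{Removing a Factor of \texorpdfstring{$\log\log m$}{log log m} for XOS Bidders}\label{sec:xos}

Lemma~\ref{lem:bidder} loses a factor of $\beta$ because Lemma~\ref{lem:double} provides just one useful round per item. We now make a constant fraction of the rounds useful by letting the markup grow again after a sale. The rule is in the spirit of doubling search~\cite{BY76} and of binary search with backtracking~\cite{FRPU94}.

\subsection{The Modified Mechanism}

Run $\mech$ with $6\beta$ fixed-price rounds in place of $\beta$. Thus a nonzero label is uniform in $[6\beta]$, and $\rstar$ is uniform in $\{0,\ldots,6\beta\}$. Each item $j$ now has its own markup $g_j$, initially $2^{2^{\beta-1}}\ge 2m$, and is priced at $g_jb_j$. After each round:
\begin{itemize}
\item if $j$ was sold, set $b_j\leftarrow g_jb_j$ and then $g_j\leftarrow g_j^2$;
\item otherwise, keep $b_j$ and set $g_j\leftarrow\max\{2,\sqrt{g_j}\}$.
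\end{itemize}

\begin{theorem}\label{thm:xos}
For XOS bidders, the modified mechanism is universally truthful, runs in polynomial time, and asks each bidder one value or demand query. Its expected welfare is at least $\OPT/(26(6\beta+1))$. It is therefore an $O(\log\log m)$-approximation.
\end{theorem}

The theorem covers submodular bidders, since monotone submodular valuations are XOS~\cite{LLN06}. Truthfulness and the number of queries follow as in Section~\ref{sec:mech}. Every markup is a power of two with at most $2^{7\beta}=\mathrm{polylog}(m)$ bits, so the running time is polynomial.

\subsection{Approximation Ratio of Modified Mechanism}

We keep the notation of Section~\ref{sec:analysis} and the conditioning on $r_{\istar}=0$. Each $q_j$ is still either $\psi/m$ or the price of a sale of $j$, so Eq~\eqref{eq:welfare} continues to hold.

\begin{lemma}\label{lem:many}
For every item $j$, there are at least $\beta$ rounds in which $j$ has price at most $2q_j$ and is not sold.
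\end{lemma}

\begin{proof}
Say that $j$ is at \emph{level} $k$ when $g_j=2^{2^k}$, and call a round a \emph{miss} if $j$ is not sold in it. The item starts at level $\beta-1$. At that level its price is at least $2\psi$, so it is not sold and never gets higher. A sale raises the level by one, and a miss lowers it by at most one. Hence at least $3\beta$ of the $6\beta$ rounds are misses. It now suffices to show that each of the $\beta$ levels has at most two misses with price above $2q_j$.

Level $0$ has none, because the markup there is $2$ and base prices never decrease. Consider a level $k\ge1$, with markup $g$. Between any two misses at this level, the item must climb back from level $k-1$ to level $k$, through a sale that multiplies its base price by $\sqrt g$. So if a miss at level $k$ has price $gb$ and is followed by two more misses at level $k$, then $q_j\ge\sqrt g\cdot\sqrt g\cdot b=gb$. Only the last two misses at level $k$ can therefore have price above $q_j$.
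\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:xos} -- Approximation Ratio]
As in Lemma~\ref{lem:bidder}, fix a bidder $i\ne\istar$ and all other labels, and let $\bqbar$ be the final base prices of the execution with $r_i=0$. By Lemma~\ref{lem:many}, there are sets $S_1,\ldots,S_{6\beta}\subseteq O_i$ that cover each item of $O_i$ exactly $\beta$ times, such that in this execution every $j\in S_t$ is left unsold in round $t$ at a price of at most $2\bar q_j$. Eq~\eqref{eq:deviation} holds for these sets for the same reason as before.

Let $a$ be a clause of $v_i$ with $a(O_i)=v_i(O_i)$. Each nonzero label has probability $1/(12\beta)$, so
\[
12\beta\cdot\expect{u_i}\ \ge\ \sum_{t=1}^{6\beta}\bigl(a(S_t)-2\bqbar(S_t)\bigr)\ =\ \beta\cdot\bigl(v_i(O_i)-2\bqbar(O_i)\bigr).
\]
Since $\bqbar(O_i)\le2\cdot\expect{\bq(O_i)}$, we get $v_i(O_i)\le12\cdot\expect{u_i}+4\cdot\expect{\bq(O_i)}$. Averaging over the other labels, summing over the bidders, and applying Eq~\eqref{eq:welfare} yields $\OPT\le\psi+12\cdot\expect{W}\le13\cdot\expect{W}$. The choice of $\rstar$ loses a factor of $6\beta+1$, and the conditioning at most a factor of two.
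\end{proof}

\section{Concluding Remarks and Open Problems}

We showed that a search for item prices can be analyzed without deciding what it ought to find. It is enough that each item is left unsold at a price of at most twice its final base price.

Theorem~\ref{thm:main} loses one factor of $\log\log m$ because an optimal bundle is split among the rounds, and another because only one round is carried out. Theorem~\ref{thm:xos} avoids the first loss, but it does so through a clause of the valuation, and we do not know whether $O(\log\log m)$ is achievable for subadditive bidders. Our argument does not address the second loss. The question raised in~\cite{AS19}, whether a constant ratio is possible for submodular bidders, remains open as far as we know.

\end{document}
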